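\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\DeclareMathOperator{\dist}{dist}

\title{Mapping smooth dynamics to prescribed place fields: An exact and locally stable construction for threshold-linear neural fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

A circuit model is often asked to match both the dynamics of a few encoded features and the tuning of each neuron to them. The neural engineering framework supplies a connectivity for this purpose, but Barak and Romani showed that the result can be unstable. Here we give a general way to stabilize it in a continuum of threshold-linear neurons. Suppose that the tuning curves are rectified smooth functions with regular threshold crossings, and that they satisfy two conditions on their linear readouts. We prove that every smooth dynamics on a compact feature manifold, however fast, is then implemented by some connectivity, provided it points inward at any boundary. The implementation is exact, has the prescribed instantaneous firing rates, and is locally exponentially stable. The two conditions hold in any dimension for the translates of a single place field with a smooth, positively curved, convex outline. On a ring or torus they hold for narrow fields of this kind in two sizes, for almost every size ratio. For other smooth threshold nonlinearities with positive slope, we prove the same result for slow dynamics.

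\section{Introduction}

Recordings from a neural population are commonly summarized by a low-dimensional dynamical system and a set of tuning curves. It is not obvious that these two can be chosen independently. The tuned neurons must themselves generate the dynamics, and must also correct perturbations in the many directions that encode nothing.

Barak and Romani \cite{barak} asked which constraints this imposes, and studied the question in the neural engineering framework (NEF, \cite{eliasmith}). For the ring model \cite{benyishai}, they found that narrow tuning is unstable and that motion deforms the activity profile. They restored stability by adding global inhibition, while noting that this repair depends on knowing the phase diagram of that one model.

Other results address parts of the problem. Universal approximation theorems cover general dynamics, but choose the tuning curves freely \cite{funahashi,beiran}. Zhang's derivative rule moves a bump without distortion \cite{zhang}, but does not guarantee that the moving bump is stable. Stability can be sought by fitting Jacobians at sample points \cite{pollock}, and has been analyzed for static manifolds in heterogeneous networks \cite{darshan,clark} and in small rings \cite{noorman}. We know of no earlier theorem that gives prescribed tuning, general dynamics and stability together.

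We prove such a theorem. The construction adds no neurons, and makes two changes to the NEF. Silent neurons are kept close to threshold, and global inhibition is replaced by negative feedback through finitely many readouts that carry no information about the feature.

\section{General framework}

The feature $x$ lies in a compact Riemannian manifold $M$, and the desired dynamics are
\begin{equation}
\dot x=h(x,v)=h_0(x)+\sum_{j=1}^{l}v_j(t)h_j(x),
\label{eq:feature}
\end{equation}
with smooth vector fields $h_j$. The input $v$, for instance a velocity signal, is any $C^1$ function with $|v|,|\dot v|\le V$. The autonomous case is $l=0$. If $M$ has a boundary, we assume that $h$ points strictly inward there for all $|v|\le V$.

As in \cite{barak}, the population is a continuum. Neurons are labeled by points $\theta$ of a compact Riemannian manifold $\Theta$ without boundary, scaled to unit volume. Its connected components can be regarded as cell types. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Theta)$. The tuning curves are
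\begin{equation}
g_x(\theta)=[q(\theta,x)]_+,
\label{eq:tuning}
\end{equation}
where $q$ is smooth and $\nabla_\theta q\ne0$ wherever $q=0$. The active set is $B_x=\{\theta:q(\theta,x)>0\}$. By compactness, the surfaces $\partial B_x$ have bounded area, the set $\{\theta:|q(\theta,x)|\le s\}$ has volume at most $Cs$, and $x\mapsto g_x$ is $C^1$ into $L^2$.

The inputs $u(\theta,t)$ to the neurons obey
\begin{equation}
\dot u=-u+J(v)f(u)+I.
\label{eq:network}
\end{equation}
Here $I$ is a fixed smooth drive. The connectivity $J(v)$ is an integral kernel, affine in $v$, whose rows are elements of $L^2$ that depend smoothly on $\theta$. The nonlinearity $f$ vanishes on $(-\infty,0]$ and is smooth on $[0,\infty)$, with $0<f'\le1$ there. Its range contains all values of $g$. The main case is $f(u)=[u]_+$. Equation \ref{eq:network} is a globally Lipschitz equation on $C(\Theta)$, and distances are measured in the supremum norm.

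We say that the network \emph{implements the dynamics at rate $\beta$} if there are smooth encoders $\phi_x(\theta)$ with $f(\phi_x)=g_x$, and constants $C,d_0>0$, such that for every allowed input:
\begin{enumerate}
\item[(i)] $u(t)=\phi_{x(t)}$ solves Equation \ref{eq:network} whenever $x(t)$ solves Equation \ref{eq:feature};
\item[(ii)] every solution that starts within $d_0$ of $\mathcal M=\{\phi_x:x\in M\}$ satisfies
\[
\dist(u(t),\mathcal M)\le Ce^{-\beta t}\dist(u(0),\mathcal M).
\]
\end{enumerate}

For constant $J$, the model $\dot r=-r+f(Jr+I)$ of \cite{barak} gives Equation \ref{eq:network} through $u=Jr+I$. We prescribe the instantaneous rate $f(u)$. The variable $r$ is its low-pass filtered version, and is deformed as described in \cite{barak}. This is unavoidable for localized tuning, because $\dot r\ge-r$ prevents a positive $r$ from returning to zero.

\section{Failure of the neural engineering framework}

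The NEF obtains property (i) by linear decoding. Property (ii) can fail even for tuning that is stable at rest. To see this, take the ring model, $g_\psi(\theta)=[\cos(\theta-\psi)-\cos\theta_C]_+$, with dynamics $\dot\psi=v\sin\psi$ and constant $v$. Writing $X=e^{i\psi}$, the quantity to be decoded is $X+\dot X=e^{i\psi}+\frac v2(e^{2i\psi}-1)$. Let
\[
\tilde g_k(a)=\int\frac{d\theta}{2\pi}\,[a\cos\theta-\cos\theta_C]_+\cos k\theta .
\]
With the minimal-norm decoder, the amplitude $a$ of a bump at $\psi=0$ obeys
\[
\dot a=-a+\frac{\tilde g_1(a)}{\tilde g_1(1)}+\frac v2\left(\frac{\tilde g_2(a)}{\tilde g_2(1)}-\frac{\tilde g_0(a)}{\tilde g_0(1)}\right).
\]
The eigenvalue at $a=1$ is
\[
\frac{\sin2\theta_C}{\theta_C-\frac12\sin2\theta_C}
+\frac v2\left(3\cot^2\theta_C-\frac{\theta_C\cos\theta_C}{\sin\theta_C-\theta_C\cos\theta_C}\right).
\]
The first term is the static eigenvalue of \cite{barak}, which is negative for wide tuning, $\theta_C>\pi/2$. In that range the bracket is positive, so the ring is unstable for large $v$. For $\theta_C=2\pi/3$ this happens above $v\approx0.44$.

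\section{Blind readouts}

A readout is a smooth function $w$ on $\Theta$, and its output is $\langle w,g_x\rangle$. We call it \emph{blind} if the output does not depend on $x$. In the ring model the total activity is a blind readout, and global inhibition feeds it back. Our two conditions involve only the tuning curves.

\begin{enumerate}
\item[(C1)] Every smooth function on $M$ is the output of some readout.
\item[(C2)] For every $x$, a rate perturbation $\rho\in L^2(B_x)$ that is orthogonal to all blind readouts is a tangent vector to the family $g_x$ at $x$.
\end{enumerate}

The first extends the exact decoding assumption of \cite{barak} to all smooth functions. The second says that blind readouts detect every change in the rates of the active neurons, other than a change of the feature.

\begin{theorem}\label{thm:main}
Let the tuning curves of Equation \ref{eq:tuning} satisfy (C1) and (C2), and let $0<\beta<1$.
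\begin{enumerate}
\item[(a)] If $f(u)=[u]_+$, then for every $h$ and $V$ as above, some network implements Equation \ref{eq:feature} at rate $\beta$.
\item[(b)] For every other $f$ as above, the same holds whenever $\sup_{x,|v|\le V}|h(x,v)|\le c_0$, where $c_0>0$ depends only on $f$, the tuning curves and $\beta$.
\end{enumerate}
\end{theorem}

The attraction rate can thus be made as close as desired to the passive decay rate of a neuron. The next three sections prove the theorem. We then verify the two conditions for place fields.

\section{Constructing the connectivity}

Firing rates do not determine the inputs of silent neurons, and in case (a) we use this freedom. Fix a smooth function $\chi$ with $0\le\chi'\le1$, such that $\chi(s)=s$ for $s\ge-\frac12$ and $\chi$ is constant for $s\le-1$. For a small $\epsilon>0$, set
\begin{equation}
\phi=\epsilon\,\chi(q/\epsilon).
\label{eq:encoder}
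\end{equation}
Then $[\phi_x]_+=g_x$, and every silent neuron is within $\epsilon$ of threshold. In case (b) we set $\phi=\tilde f^{-1}(q)$, where $\tilde f$ is a smooth extension of $f|_{[0,\infty)}$ that has positive derivative and is unbounded below.

By (C1), each smooth function on $M$ has a unique decoder of minimal norm in $L^2$. This decoder depends linearly on the function, and continuously by the closed graph theorem. Decoding one row at a time gives an allowed kernel $J_*(v)$ with
\begin{equation}
J_*(v)g_x=\phi_x+d_x\phi\;h(x,v).
\label{eq:nef}
\end{equation}
This is the NEF connectivity for the encoders $\phi$.

Let $Y$ be a finite-dimensional space of blind readouts, and $\Pi$ the orthogonal projection onto it. For a gain $\gamma>0$, we define
\begin{equation}
J(v)=J_*(v)-\gamma\Pi,\qquad I=\gamma\Pi g_x .
\label{eq:J}
\end{equation}
The drive $I$ is independent of $x$ because the readouts are blind. The two new terms cancel on $\mathcal M$, so Equation \ref{eq:nef} gives property (i). To obtain (ii) we will choose $\epsilon$, then $Y$, and finally $\gamma$.

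\section{Deviations from the manifold}

Fix an input $v(t)$, a trajectory $x(t)$, and a parallel orthonormal frame along it. All constants below are uniform over these choices. In this frame, let $U=d_x\phi$ and $G=d_xg$, each a row of $\dim M$ functions on $\Theta$. With $D=f'(\phi_x)1_{B_x}$ we have $G=DU$. Condition (C1) implies that $G$ is injective, so the symmetric matrix
\[
A=\langle G,U\rangle\ge\langle G,G\rangle
\]
has a bounded inverse. In case (a), the bounds on $A^{-1}$ and $\|U\|_\infty$ are independent of $\epsilon$. Moreover, $U$ and $G$ differ only where $-\epsilon\le q\le0$, so
\begin{equation}
\|U-G\|_2\le C\sqrt\epsilon .
\label{eq:close}
\end{equation}

The linearized network is $\dot\delta=-\delta+JD\delta$. We split $\delta$ into a shift $\xi$ of the feature and a deviation $n$:
\[
\xi=A^{-1}\langle G,\delta\rangle,\qquad n=\delta-U\xi,\qquad \rho=Dn .
\]
Although $G$ jumps at threshold, $\xi$ is $C^1$ in time. Indeed, $G=1_{B_x}d_xq$, and we can differentiate the integral over the moving domain $B_x$. For a fixed continuous $w$, the derivative of $\langle G,w\rangle$, written $\langle\dot G,w\rangle$, satisfies
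\begin{equation}
|\langle\dot G,w\rangle|\le C\int|w|\,d\mu_t,\qquad
d\mu_t=|\dot x|\,d\theta+\frac{|\dot q|}{|\nabla_\theta q|}\,dS .
\label{eq:transport}
\end{equation}
Here $dS$ is surface measure on $\partial B_{x(t)}$, and $\dot q$ is the time derivative of $q(\theta,x(t))$. The mass of $\mu_t$ is at most $C|\dot x|$.

Differentiating Equation \ref{eq:nef} in $x$ gives $J_*G=U+\dot U+UH$, where $H$ is the covariant derivative of $h$. Blindness gives $\Pi G=0$. With the velocity error $\zeta=\dot\xi-H\xi$, we arrive at
\begin{equation}
\dot n=-n+J_*\rho-\gamma\Pi\rho-U\zeta,\qquad\langle G,n\rangle=0 .
\label{eq:deviation}
\end{equation}

We first study this equation with the recurrent terms replaced by a forcing $F$. If $U$ were equal to $G$, the term $U\zeta$ would be orthogonal to the deviation, and could not increase its $L^2$ norm at any speed. This is the reason for Equation \ref{eq:encoder}. For a time horizon $T$ and $p=2,\infty$, define
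\[
N_p(m)^2=\int_0^Te^{2\beta t}\|m(t)\|_p^2\,dt ,
\]
and define $N(\zeta)$ in the same way with the Euclidean norm.

\begin{lemma}\label{lem:slow}
Let $\epsilon$ in case (a), or $c_0$ in case (b), be small enough. There is a constant $C_1$, independent of $T$, with the following property. If $F$ and $\zeta$ are continuous, and $m\in C^1([0,T];C(\Theta))$ satisfies
\begin{equation}
\dot m=-m+F-U\zeta,\qquad\langle G,m\rangle=0,
\label{eq:forced}
\end{equation}
then $N_\infty(m)\le C_1R$, where $R=\|m(0)\|_\infty+N_\infty(F)$.
\end{lemma}

\begin{proof}
Integrating Equation \ref{eq:forced} gives
\begin{equation}
m(t)=m_F(t)-\int_0^te^{-(t-s)}U_s\zeta(s)\,ds,\qquad N_\infty(m_F)\le CR .
\label{eq:duhamel}
\end{equation}
Hence $N_\infty(m)\le C(R+N(\zeta))$, and it is enough to bound $N(\zeta)$. Differentiating the constraint gives
\begin{equation}
A\zeta=\langle\dot G,m\rangle+\langle G,F\rangle .
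\label{eq:slip}
\end{equation}
In case (b), Equations \ref{eq:transport} and \ref{eq:slip} imply $N(\zeta)\le Cc_0N_\infty(m)+CR$. This proves the lemma for small $c_0$.

In case (a), all constants in the rest of the proof are independent of $\epsilon$. The constraint gives $\langle m,U\zeta\rangle=\langle m,(U-G)\zeta\rangle$. Pairing Equation \ref{eq:forced} with $m$ and using Equation \ref{eq:close}, we get
\[
\frac d{dt}\|m\|_2\le-\|m\|_2+\|F\|_2+C\sqrt\epsilon\,|\zeta|
\]
for almost every $t$, and therefore
\begin{equation}
N_2(m)\le C\big(R+\sqrt\epsilon\,N(\zeta)\big).
\label{eq:energy}
\end{equation}

This does not yet control $\zeta$, which depends on the values of $m$ on the threshold surface. Let $S$ denote averaging over balls of radius $\sigma$ in $\Theta$. In Equation \ref{eq:slip}, write $m=Sm+(1-S)m$. The first part satisfies $\|Sm\|_\infty\le C_\sigma\|m\|_2$. For the second we use Equation \ref{eq:duhamel}, and obtain
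\begin{equation}
|\zeta(t)|\le C_\sigma\|m\|_2+C\big(\|m_F\|_\infty+\|F\|_\infty\big)
+C\int_0^te^{-(t-s)}\kappa(t,s)|\zeta(s)|\,ds,
\label{eq:volterra}
\end{equation}
where $C$ is independent of $\sigma$ and
\[
\kappa(t,s)=\int|U_s-SU_s|\,d\mu_t .
\]
Appendix A shows that, for $\epsilon\le\sigma$, the integral operator in Equation \ref{eq:volterra} has norm at most $C\sigma^{1/8}$ with respect to $N$. Fix $\sigma$ so that its contribution is at most $\frac12N(\zeta)$. Equation \ref{eq:energy} then gives $N(\zeta)\le C'_\sigma(R+\sqrt\epsilon\,N(\zeta))$. For small $\epsilon$ we conclude that $N(\zeta)\le2C'_\sigma R$.
\end{proof}

From now on $\phi$, $J_*$ and $C_1$ are fixed.

\section{Stabilizing the manifold}

The term $J_*\rho$ in Equation \ref{eq:deviation} can be large. We show that it is almost determined by finitely many blind readouts. Since $\langle U,\rho\rangle=\langle G,n\rangle=0$, the rate deviation $\rho$ lies in
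\[
E_x=\{\rho\in L^2(B_x):\langle U,\rho\rangle=0\}.
\]

\begin{lemma}\label{lem:detect}
For every $\eta>0$ there are a finite-dimensional space $Y$ of blind readouts, and linear maps $L(x,v):Y\to C(\Theta)$ that are smooth in $(x,v)$, such that
\[
\|J_*(v)\rho-L(x,v)\Pi\rho\|_\infty\le\eta\|\rho\|_2
\]
for all $x\in M$, $|v|\le V$ and $\rho\in E_x$.
\end{lemma}

\begin{proof}
Let $P_x$ be the orthogonal projection onto $E_x$. It equals multiplication by $1_{B_x}$ minus the projection onto the components of $1_{B_x}U$, which are linearly independent. It is therefore strongly continuous in $x$.

Suppose that $\rho\in E_x$ is orthogonal to all blind readouts. Then $\rho=G\xi$ by (C2), and $A\xi=\langle U,\rho\rangle=0$, so $\rho=0$. The vectors $P_xy$, with $y$ blind, are thus dense in $E_x$.

Write $J_*^\theta(v)$ for a row of the kernel. For each $(\theta,x,v)$ we can now choose a blind $y$ with $\|P_x(J_*^\theta(v)-y)\|_2<\eta$, and this inequality persists nearby. By compactness, there are finitely many blind $y_i$ and a smooth partition of unity $a_i(\theta,x,v)$ such that
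\[
\Big\|P_x\Big(J_*^\theta(v)-\sum_ia_i(\theta,x,v)y_i\Big)\Big\|_2\le\eta
\]
everywhere. Take $Y=\operatorname{span}\{y_i\}$ and $Lz=\sum_ia_i(\cdot,x,v)\langle y_i,z\rangle$.
\end{proof}

We fix $Y$ and $L$ by taking $\eta=1/(4C_1)$. Let $z(t)\in Y$ be the part of the deviation that is produced by the feedback:
\begin{equation}
\dot z=-z-\gamma\Pi\rho,\qquad z(0)=0,\qquad b=n-z .
\label{eq:z}
\end{equation}
Since $0\le D\le1$, we have $\langle n,\rho\rangle\ge\|\rho\|_2^2$. It follows that
\[
\frac d{dt}\|z\|_2^2=-2\|z\|_2^2-2\gamma\langle n-b,\rho\rangle
\le-2\|z\|_2^2-\gamma\|\rho\|_2^2+\gamma\|b\|_2^2 .
\]
Multiplying by $e^{2\beta t}$ and integrating, we find
\begin{equation}
N_2(\rho)\le N_\infty(b),\qquad
N_2(z)\le\sqrt{\frac{\gamma}{2(1-\beta)}}\,N_\infty(b).
\label{eq:passive}
\end{equation}
These bounds hold however the active set moves.

A change of variables now removes the large recurrent term. Define
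\[
\tilde Lz=Lz-UA^{-1}\langle G,Lz\rangle,\qquad m=b+\gamma^{-1}\tilde Lz .
\]
By Equation \ref{eq:transport} and the bounds on $v$ and $\dot v$, both $\tilde L$ and its time derivative are bounded independently of $\gamma$. Each of $n$, $z$ and $\tilde Lz$ is orthogonal to $G$, and hence so is $m$. Equations \ref{eq:deviation} and \ref{eq:z} show that $m$ satisfies Equation \ref{eq:forced}, with $\zeta$ replaced by $\zeta-A^{-1}\langle G,L\Pi\rho\rangle$, and with
\[
F=(J_*-L\Pi)\rho+\gamma^{-1}\frac{d\tilde L}{dt}z,\qquad m(0)=n(0).
\]
Lemmas \ref{lem:slow} and \ref{lem:detect}, followed by Equation \ref{eq:passive}, give
\begin{align*}
N_\infty(b)&\le C_1\|n(0)\|_\infty+C_1\eta\,N_2(\rho)+C\gamma^{-1}N_2(z)\\
&\le C_1\|n(0)\|_\infty+\big(\tfrac14+C'\gamma^{-1/2}\big)N_\infty(b),
\end{align*}
where $C$ and $C'$ do not depend on $\gamma$. Fix $\gamma$ with $C'\gamma^{-1/2}\le\frac14$. Then $N_\infty(b)\le2C_1\|n(0)\|_\infty$. All norms on $Y$ are equivalent, so Equation \ref{eq:passive} also gives $N_\infty(n)\le C\|n(0)\|_\infty$, uniformly in $T$.

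Finally, differentiating the constraint in Equation \ref{eq:deviation} shows that $|\zeta|\le C\|n\|_\infty$, and so $\|\dot n\|_\infty\le C\|n\|_\infty$. Therefore $e^{2\beta T}\|n(T)\|_\infty^2\le\|n(0)\|_\infty^2+CN_\infty(n)^2$, which gives
\begin{equation}
\|n(t)\|_\infty\le Ce^{-\beta t}\|n(0)\|_\infty\qquad\text{for all }t\ge0.
\label{eq:decay}
\end{equation}
Appendix B passes from this uniform linear estimate to property (ii), and completes the proof of Theorem \ref{thm:main}.

\section{Applying the framework to place fields and to the ring}

By a \emph{field} we mean a function $p\ge0$ on $\mathbb R^d$ with the following properties. Its support $K$ is a smooth convex body with positive Gaussian curvature, or a compact interval if $d=1$. On $K$ the function is smooth up to the boundary. It is positive inside $K$, and vanishes on $\partial K$ with nonzero normal derivative. A field may be skewed or have several peaks. The rectified cosine of the ring model is one example.

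\begin{theorem}\label{thm:fields}
Let $p$ be a field. Conditions (C1) and (C2) hold in each of the following cases.
\begin{enumerate}
\item[(a)] $M$ is a compact submanifold of $\mathbb R^d$, with or without boundary, and $g_x(\theta)=p(\theta-x)$. The centers $\theta$ fill a periodic box that contains $M+K$ in its interior.
\item[(b)] $M$ is a ring or flat torus of dimension $d$, and $\Theta$ consists of two copies of $M$, with tuning $p(\theta-x)$ and $p((\theta-x)/s)$. This holds for almost every $s>0$ such that $(1+s)K$ projects injectively to $M$.
\item[(c)] The population consists of one of the above, together with any further cell types of the form of Equation \ref{eq:tuning}.
\end{enumerate}
\end{theorem}

For example, three-dimensional place fields of any such shape can carry the Lorenz flow at any chosen speed. On the ring, case (b) applies to fields narrower than half the circle, which is the unstable regime of \cite{barak}. The two widths can be arbitrarily close.

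\begin{proof}
Appendix C shows that the Fourier transform of a field satisfies
\begin{equation}
\sup_{|k'-k|\le C}|\hat p(k')|\ge c\,(1+|k|)^{-(d+3)/2},\qquad k\in\mathbb R^d .
\label{eq:slow}
\end{equation}
We use Ehrenpreis's division theorem (\cite{ehrenpreis}; \cite{hormander}, Sections 16.3 and 16.5). For a compactly supported $p$ with such a bound, it gives:
\begin{enumerate}
\item[(E1)] Convolution with $p$, or with its reflection $\check p$, maps $C^\infty(\mathbb R^d)$ onto itself.
\item[(E2)] If $\rho$ has compact support and $\hat\rho/\hat p$ is entire, then $\rho=p*\Lambda$ for a compactly supported distribution $\Lambda$.
\end{enumerate}
We also use the Titchmarsh--Lions theorem: under convolution of compactly supported distributions, the convex hulls of the supports add (\cite{hormander}, Theorem 4.3.3).

(a) A smooth $w$ on $\mathbb R^d$ becomes a readout after being cut off outside $M+K$, and its output is $\check p*w$. Thus (E1) gives (C1).

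For (C2), translate so that $x=0$, and let $\rho\in L^2(K)$ be orthogonal to all blind readouts. Then $\rho$ annihilates the kernel of the surjection $w\mapsto\check p*w$. By the open mapping theorem it factors through this map, which means that $\rho=p*\Lambda$ with $\Lambda$ compactly supported. Since $\rho$ is supported in $K$, the Titchmarsh--Lions theorem forces $\Lambda$ to be supported at the origin. Hence $\rho=Q(\partial)p$ for a polynomial $Q$.

Suppose that $Q$ has degree $j\ge2$. The most singular part of $Q(\partial)p$ is a normal derivative of order $j-2$ of the surface delta function on $\partial K$. Its coefficient is a nonzero multiple of the top-degree part of $Q$, evaluated at the normal. Every direction occurs as a normal, so this coefficient cannot vanish everywhere. This contradicts $\rho\in L^2$.

We conclude that $\rho=cp+\xi\cdot\nabla p$. The constant readout is blind, so $c=0$. A readout whose output vanishes on $M$ is also blind, and by (E1) this output can be any smooth function on $\mathbb R^d$ that vanishes on $M$. Hence $\xi$ is tangent to $M$.

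(b) Write $p_1=p$ and $p_2=p(\cdot/s)$. Appendix C shows that, for almost every $s$, $1/\hat p_2$ is finite and polynomially bounded on the dual lattice of $M$. Dividing Fourier coefficients then gives (C1).

For (C2), again take $x=0$. The readout $(\check p_2*w,-\check p_1*w)$ is blind for every smooth $w$. Orthogonality of $\rho=(\rho_1,\rho_2)$ to these readouts means that
\[
p_2*\rho_1=p_1*\rho_2 .
\]
Both sides are supported in $(1+s)K$, so the identity also holds on $\mathbb R^d$.

The zero set of $\hat p$ in $\mathbb C^d$ has countably many irreducible components. They are closed and omit the origin, so none is invariant under a nontrivial positive dilation. Given two components, there is therefore at most one $s$ that dilates the first into the second. Excluding these countably many values, the common zeros of $\hat p_1$ and $\hat p_2$ have codimension at least two, and there are none if $d=1$. The function $\hat\rho_1/\hat p_1=\hat\rho_2/\hat p_2$ is holomorphic off these common zeros, and hence entire. By (E2), $\rho_i=p_i*\Lambda$ with the same $\Lambda$ for both types. The argument of part (a) now gives $\rho_i=\xi\cdot\nabla p_i$.

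(c) Condition (C1) is inherited. For (C2), the blind readouts of the original population show that $\rho$ agrees there with a tangent vector. Subtracting that vector, we may assume that $\rho$ is supported on the added cells. Any readout $w$ of these cells has a smooth output, because $\nabla_\theta q\ne0$ at threshold. By (C1), a readout of the original population cancels this output, and their sum is blind. Thus $\langle w,\rho\rangle=0$ for all $w$, and $\rho=0$.
\end{proof}

\section{Discussion}

Barak and Romani suggested that the limitations they found might extend well beyond the ring model. The example of Section 4 supports this for the unmodified NEF, where even wide tuning has a speed limit. Our theorems show that the instability can be removed by a different connectivity. For a continuum of threshold-linear neurons that satisfies (C1) and (C2), the instantaneous tuning curves place no constraint on the smooth feature dynamics of Equation \ref{eq:feature}.

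The construction also explains the extra dimension introduced in Appendix C of \cite{barak}. The relevant property of global inhibition is that it feeds back a quantity that is constant on the manifold. Equation \ref{eq:J} does this for finitely many such quantities. The added connectivity is symmetric and of finite rank. On the manifold its input cancels the drive $I$, so it could only be detected from activity by perturbing the network.

Several of the ideas have precedents. Suppressing an output with high gain, and then examining the dynamics that remain, is a standard method in control theory \cite{byrnes}. Spike-coding networks also combine fast corrective connections with slower ones that generate the dynamics \cite{boerlin}. Their fast feedback acts on the coding directions, whereas ours is orthogonal to them. The constraint $\langle G,n\rangle=0$ is a form of template matching, a known interpretation of attractor networks \cite{deneve}. For rigid motion on a ring, Equation \ref{eq:nef} is the condition behind Zhang's rule \cite{zhang}.

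The result has limits. Stability is local, and the basin of attraction may shrink as silent neurons approach threshold. We do not estimate the rank or the gain of the feedback, which depend on the dynamics and on $V$, and we do not impose Dale's law. Exactness relies on the continuum, although finite networks remain close to the manifold for all time (Appendix B). Our two conditions are sufficient, and we do not claim that they are necessary. In particular, (C2) fails for a ring of identical neurons whose tuning curve has no vanishing Fourier coefficient, since its only blind readouts are constants. We leave open whether such a ring, or a population with a curved transfer function, has a speed limit that no connectivity can overcome.

\section{Appendix A -- Threshold crossings}

We bound the integral operator in Equation \ref{eq:volterra}. The first step is to show that, for a unit time interval $\mathcal I$ and a Borel set $E\subset\Theta$ of volume $|E|$,
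\begin{equation}
\int_{\mathcal I}\mu_t(E)\,dt\le C|E|^{1/2}.
\label{eq:crossing}
\end{equation}
The volume part of $\mu_t$ contributes at most $C|E|$. For the surface part, fix $0<\tau\le1$. Points with $|\dot q|\le\tau$ contribute at most $C\tau$. By the area formula, the remaining points contribute
\[
\int_E\#\{t\in\mathcal I:q(\theta,x(t))=0,\ |\dot q|>\tau\}\,d\theta .
\]
The bounds on $v$ and $\dot v$ give $|\ddot q|\le C$. By Rolle's theorem, two such crossings of the same neuron are at least $\tau/C$ apart. The last integral is therefore at most $C|E|/\tau$. Optimizing over $\tau$ proves Equation \ref{eq:crossing}.

Now let $\epsilon\le\sigma$, and put $Z_s=\{\theta:|q(\theta,x(s))|\le C\sigma\}$ with $C$ large enough. A ball of radius $\sigma$ centered outside $Z_s$ lies either in $\{q>0\}$, where $U_s=d_xq$, or in $\{q<-\epsilon\}$, where $U_s=0$. Hence
\[
\kappa(t,s)\le C\sigma+C\mu_t(Z_s).
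\]
For a second unit interval $\mathcal I'$, let $\ell(\theta)\le1$ be the measure of the times $s\in\mathcal I'$ at which $\theta\in Z_s$. Since $\int\ell\,d\theta\le C\sigma$, the set $E=\{\ell>\sqrt\sigma\}$ has volume at most $C\sqrt\sigma$. Equation \ref{eq:crossing} gives
\[
\int_{\mathcal I}\int_{\mathcal I'}\mu_t(Z_s)\,ds\,dt
=\int_{\mathcal I}\int\ell\,d\mu_t\,dt
\le C\sqrt\sigma+\int_{\mathcal I}\mu_t(E)\,dt\le C\sigma^{1/4}.
\]
As $\kappa$ is bounded, its Hilbert--Schmidt norm on each unit square is at most $C\sigma^{1/8}$. In the weighted norm $N$, the factor $e^{-(t-s)}$ becomes $e^{-(1-\beta)(t-s)}$. The $j$th diagonal of unit squares then contributes an operator of norm at most $Ce^{-(1-\beta)j}\sigma^{1/8}$. Summing over $j\ge0$ gives the required bound, uniformly in $T$.

\section{Appendix B -- Nonlinear stability and finite networks}

Carry out the construction with a rate $\beta'\in(\beta,1)$, so that Equation \ref{eq:decay} holds with $\beta'$. For small $\delta$,
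\[
\|f(\phi_x+\delta)-g_x-D\delta\|_2\le C\|\delta\|_\infty^{3/2}.
\]
Indeed, the remainder is $O(\|\delta\|_\infty^2)$ where $|\phi_x|>\|\delta\|_\infty$. It is $O(\|\delta\|_\infty)$ on the complement, which has volume $O(\|\delta\|_\infty)$. The connectivity is bounded from $L^2$ to $C(\Theta)$, so the error in linearizing Equation \ref{eq:network} is $O(\|\delta\|_\infty^{3/2})$ in the supremum norm.

Write $d(t)=\dist(u(t),\mathcal M)$. Let $\phi_{x(0)}$ be a nearest point to $u(0)$, and let $\delta(t)$ solve the linearized equation along $x(t)$, with $\delta(0)=u(0)-\phi_{x(0)}$. For fixed $T\ge1$ and small $d(0)$, Gronwall's inequality gives
\[
u(T)=\phi_{x(T)}+U\xi(T)+n(T)+O_T\big(d(0)^{3/2}\big),\qquad|\xi(T)|\le C_Td(0).
\]
Because $h$ points inward, $x(T)$ is a uniform distance away from any boundary. The sum $\phi_{x(T)}+U\xi(T)$ is therefore within $O_T(d(0)^2)$ of $\mathcal M$. By Equation \ref{eq:decay},
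\[
d(T)\le Ce^{-\beta'T}d(0)+C_Td(0)^{3/2}.
\]
Choose $T$ large and then $d_0$ small, so that the right side is at most $e^{-\beta T}d(0)$ whenever $d(0)\le d_0$. The allowed inputs are invariant under time shifts, so this estimate can be iterated. Gronwall's inequality covers the intermediate times. This proves property (ii), and with it Theorem \ref{thm:main}. \qed

\medskip
To obtain a finite network, partition $\Theta$ into cells of diameter at most $\Delta$, and keep one neuron $\theta_i$ in each. Let $J_{ij}$ be the integral of $J(\theta_i,\cdot)$ over cell $j$, and let $I_i=I(\theta_i)$.

\begin{corollary}
For the network of Theorem \ref{thm:main} and small $\Delta$, start the finite network at $u_i=\phi_{x_0}(\theta_i)$. Then for every $t_0\ge0$ there is a solution $x(t)$ of Equation \ref{eq:feature} on $[t_0,t_0+1]$ such that $|f(u_i(t))-g_{x(t)}(\theta_i)|\le C\Delta$ on that interval, for all $i$. The constant is independent of $t_0$, $\Delta$ and the allowed input.
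\end{corollary}

\begin{proof}
Extend the solution to all $\theta$, starting from $\phi_{x_0}$ and letting each neuron receive input from the sampled ones. The drive and the rows of $J$ are smooth in $\theta$. The extension is therefore uniformly Lipschitz in $\theta$ as long as $d(t)\le1$, and it solves Equation \ref{eq:network} up to a forcing of size $C\Delta$. The estimate above becomes $d(t+T)\le e^{-\beta T}d(t)+C\Delta$. By induction, $d(t)\le C\Delta$ for all $t$. Take $\phi_{x(t_0)}$ nearest to $u(t_0)$, and apply Gronwall's inequality on $[t_0,t_0+1]$.
\end{proof}

\section{Appendix C -- Fourier transform of a field}

Write $k=\lambda\omega$ with $|\omega|=1$. Let $a_+(\omega)$ and $a_-(\omega)$ be the maximum and minimum of $\omega\cdot\theta$ on $K$. Repeated use of Green's formula expands $\hat p$ in integrals over $\partial K$, with leading term
\[
-\lambda^{-2}\int_{\partial K}|\nabla p|\,e^{-i\lambda\omega\cdot\theta}\,dS .
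\]
The phase has exactly two stationary points on $\partial K$, and both are nondegenerate. For $d=1$ the integral is a sum over the two endpoints. Stationary phase (\cite{hormander}, Section 7.7) gives
\[
W_\omega(\lambda):=\lambda^{(d+3)/2}e^{i\lambda a_-}\hat p(\lambda\omega)
=c_-(\lambda,\omega)+c_+(\lambda,\omega)\,e^{-i\lambda(a_+-a_-)} .
\]
As $\lambda\to\infty$, uniformly in $\omega$, the coefficients $c_\pm$ tend to limits that are bounded away from zero and infinity, and their $\lambda$-derivatives tend to zero. The width $a_+-a_-$ is also bounded away from zero and infinity. For large $\lambda$, the two terms therefore come into phase in every interval of some fixed length. This proves Equation \ref{eq:slow} for large $|k|$. Enlarging $C$ covers the remaining $k$.

For large $\lambda$ we also have $|W_\omega'|\ge c$ and $|W_\omega''|\le C$. On every interval of some fixed small length, a real projection of $W_\omega$ is then monotone with slope at least $c/2$. Hence the set $\{\lambda:|W_\omega(\lambda)|<\tau\}$ has measure at most $C\tau$ per unit length.

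Restrict $s$ to a compact interval in $(0,\infty)$. For a large dual lattice vector $k$, the values of $s$ with $|W_{k/|k|}(s|k|)|<|k|^{-d-1}$ have measure $O(|k|^{-d-1})$. This is summable over the lattice. By the Borel--Cantelli lemma, almost every $s$ lies in only finitely many of these sets. We also exclude the countably many $s$ for which some $\hat p(sk)$ vanishes. For the remaining $s$, the reciprocal of $\hat p_2(k)=s^d\hat p(sk)$ is finite and polynomially bounded on the dual lattice, as used in Theorem \ref{thm:fields}(b).

\end{document}
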